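# Sharp limits on the range of optimal traffic diversion in two-way road networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When roads carrying $\Omega$ vehicles are blocked in an optimally routed network with a common destination, a new optimum can be reached by changing each road load by at most $\Omega$. Tai and Yeung used this range to accelerate their algorithm for traffic diversion. We determine which origin–destination patterns admit such a range, for indivisible vehicles on two-way roads with strictly increasing convex costs. For traffic among three cities, we prove that $2\Omega$ always suffices and that the factor 2 is optimal. Any pattern that has neither a common endpoint nor just three cities contains two disjoint pairs of cities. For these patterns, we construct planar networks in which blocking a road used by one vehicle changes the load of another road by the total number of vehicles. Both lower bounds use identical links of cost $x^\gamma$, for any $\gamma>1$. The bound $2\Omega$ follows from a sensitivity theorem for minimum-cost integer multiflows, which we prove with Pfaffians. The same three-way classification holds for Wardrop equilibria with continuous, strictly increasing travel times.

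## I. Introduction

A road closure affects more vehicles than those on the closed road. The displaced vehicles congest other roads, whose users may in turn be better sent elsewhere. A planner therefore needs to know how large the resulting changes can be. If they are comparable to the traffic on the closed road, the new optimum can be sought near the old one.

Tai and Yeung [1] exploited this idea for $M$ vehicles with a common destination and a cost $x^\gamma$ on a link of load $x$. If the broken links carried a total load $\Omega$, their cavity algorithm considers flow changes in $[-\Omega,\Omega]$ in place of $[-M,M]$. This restriction is the source of its reported computational advantage. Since real traffic has many destinations, it is natural to ask how far the restriction can be extended.

For a single commodity, the range $\Omega$ belongs to the classical theory of ripples in convex-cost flows [2]. Englert, Franke and Olbrich [3] proved it for Wardrop equilibria, and showed that it fails in general directed multi-commodity networks. Later sensitivity results concern the total cost [4] and optimization over polymatroids [5]. Indivisible traffic among three cities belongs to another subject, Mader's theory of disjoint paths [6]. There, minimum-cost algorithms are known [7,8], as are proximity theorems for the dual potentials of fractional relaxations [9,10]. For the problem without costs, Iwata and Yokoi [11] found augmenting walks that use each edge at most twice. We are not aware of an earlier network-independent bound on the change of optimal integer loads in this setting.

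In this paper, we find the exact boundary for undirected networks. The pairs of cities between which vehicles may travel form a graph, and its shape determines the worst case.

| Trip graph | Range needed in the worst case |
|---|---|
| Star | $\Omega$ (known) |
| Triangle | $2\Omega$ |
| Any other graph | $M$, already for $\Omega=1$ |

We also classify all trip graphs when only the number of trip ends at each city is prescribed. The main difficulty is the upper bound $2\Omega$, because the difference of two configurations is no longer a single-commodity circulation. We express optimal costs through Pfaffians in Sec. III and compare them in Sec. IV. The theorems and the extremal networks are given in Sec. V.

## II. Model

### A. Optimized networks with several destinations

A network is a finite undirected graph without loops. Some of its nodes are *cities*. They are the vertices of a simple *trip graph* $T$, which has at least one edge and no isolated vertices. Each of $M$ vehicles follows a simple path in the network between two cities adjacent in $T$. Paths may pass through other cities.

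We consider two kinds of demand.

- With **fixed trips**, the number $d_{uv}\ge0$ of vehicles is prescribed for every edge $uv$ of $T$.
- With **flexible trips**, only the number $r_u=\sum_v d_{uv}\ge0$ of trip ends at each city is prescribed. This is an integer variant of the node-demand multiflows of Refs. [9,12].

The two coincide for stars and triangles, where the $r_u$ determine the $d_{uv}$. For a triangle, for example, $d_{12}=(r_1+r_2-r_3)/2$.

The *load* $x_g$ of a link $g$ is the number of vehicles using it in either direction. The cost of a configuration is
$$
\mathcal H(x)=\sum_g c_g(x_g),
$$
where each $c_g$ is convex and strictly increasing on the non-negative integers, with $c_g(0)=0$. A *power-law network* is a simple network with $c_g(x)=x^\gamma$ on every link, for some $\gamma>1$. Up to normalization, this is the cost used in Ref. [1].

### B. Broken links and the diversion range

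Let $x$ be an optimal load vector. A set $\mathcal B$ of links is removed, and we assume that the demand can still be served. We define
$$
\Omega=\sum_{g\in\mathcal B}x_g,\qquad W=\min_y\max_g|y_g-x_g|,
$$
where $y$ runs over the optimal load vectors after the removal, with $y_g=0$ on $\mathcal B$. The *diversion range* $W$ is the smallest limit on load changes that still allows an optimal diversion. Clearly $W\le M$.

## III. Optimal costs by the Pfaffian approach

In Secs. III and IV, trips are flexible and $T$ is complete multipartite. We number its parts and call the number $\chi(u)$ of the part containing $u$ the *color* of $u$. A trip is then allowed exactly when its ends have different colors.

We will close links gradually, so we introduce integer capacities $n_g\ge0$. A configuration *obeys* $n$ if $x_g\le n_g$ for all $g$. A minimum over an empty set is $+\infty$.

### A. Mapping routes to disjoint paths

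We build a graph $\Gamma$ with vertex weights $\omega$ as follows.

- Each node of the network is replaced by $M$ *copies* of weight 0.
- Each link $g$ is replaced by $n_g$ vertices called *lanes*. The $i$th lane has weight $c_g(i)-c_g(i-1)$ and is adjacent to all copies of both ends of $g$.
- Each city $u$ receives $r_u$ *terminals* of color $\chi(u)$ and weight 0, adjacent to all copies of $u$.

Copies and lanes are *inner* vertices. A *linkage* is a family of vertex-disjoint paths that pairs up all terminals, with each path joining different colors. Its weight is the total weight of its vertices.

**Lemma 1.** *For non-decreasing convex costs with $c_g(0)=0$, the minimum weight of a linkage equals the minimum cost of a configuration obeying $n$.*

*Proof.* Given a configuration, let vehicle $\nu$ use the $\nu$th copy of every node on its path, and distribute the vehicles on $g$ over its first $x_g$ lanes. The resulting linkage has weight $\mathcal H(x)$.

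Conversely, each path of a linkage projects to a walk between cities of different colors, which we shorten to a simple path. If the linkage uses $m$ lanes of $g$, the resulting load on $g$ is at most $m$. By convexity, those lanes weigh at least $c_g(m)$. ∎

### B. A generating function for the disjoint paths

The next construction is a Pfaffian form of the Lovász–Schrijver representation of disjoint paths by matroid parity [13,14]. A weighted version of that representation is due to Yamaguchi [15]. We prove the form that we need.

Suppose that all weights are non-negative even integers. Introduce an indeterminate $\tau$, and an indeterminate $\zeta_{vw}=\zeta_{wv}$ for each edge of $\Gamma$. Set
$$
Y_{vw}=\begin{cases}\zeta_{vw}\,\tau^{(\omega(v)+\omega(w))/2},& vw\text{ is an edge},\\ 1,&v=w,\\ 0,&\text{otherwise.}\end{cases}
$$
Each terminal of color $\chi$ owns one index, carrying the vector $(1,\chi)$. Each inner vertex owns two consecutive indices, carrying $\mathbf e_1=(1,0)$ and $\mathbf e_2=(0,1)$. If the indices $\alpha,\alpha'$ are owned by $v,w$ and carry $\mathbf a,\mathbf a'$, put
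$$
A(\Gamma)_{\alpha\alpha'}=Y_{vw}\det(\mathbf a,\mathbf a').
$$
This matrix is skew-symmetric and has even size.

We write $\operatorname{ord}$ for the lowest power of $\tau$ occurring in a scalar, polynomial or matrix, with $\operatorname{ord}0=+\infty$. The order of a product of polynomials is the sum of their orders.

**Lemma 2.** *The minimum weight of a linkage equals $\operatorname{ord}\operatorname{Pf}A(\Gamma)$.*

*Proof.* A nonzero term of the Pfaffian is a perfect matching of the indices. It projects to a multiset of edges of $\Gamma$ in which terminals have degree 1 and inner vertices have degree 0 or 2. This multiset consists of paths pairing the terminals and of cycles, including doubled edges. It is determined by the monomial in $\zeta$. The accompanying power of $\tau$ is the total weight of the vertices it covers.

To find the coefficient of one monomial, set all other $\zeta$ to zero. The matrix becomes block diagonal, so the coefficient factors over the components, up to sign. An uncovered vertex contributes 1.

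We claim that a path whose ends carry $\mathbf a$ and $\mathbf a'$ contributes $\pm\det(\mathbf a,\mathbf a')$. This is clear for a single edge. For a longer path, let $w$ be its second vertex. Let $F(\mathbf b)$ be the coefficient for the shorter path starting at $w$, when $w$ owns a single index carrying $\mathbf b$. The function $F$ is linear, so expansion along the first row gives
$$
\det(\mathbf a,\mathbf e_1)F(\mathbf e_2)-\det(\mathbf a,\mathbf e_2)F(\mathbf e_1)=-F(\mathbf a).
$$
The claim follows by induction.

A path thus contributes zero exactly when its ends have the same color. Every surviving monomial contains a linkage, and the monomial of every linkage survives. Since discarding cycles cannot increase the weight, the lemma follows. ∎

## IV. Analytical bounds

### A. An inequality for Pfaffians

Let $\mathbb F$ be a field of characteristic zero, and let $\mathbb K=\mathbb F((\tau))$ be the field of Laurent series. Consider a skew-symmetric matrix over $\mathbb K$ divided into four equal square blocks,
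$$
X=\begin{pmatrix}X^{11}&X^{12}\\X^{21}&X^{22}\end{pmatrix},
$$
and write $X^{ab}(\xi,\eta)=\xi^{\mathsf T}X^{ab}\eta$.

Let $\xi_1,\xi_2,\dots$ be vectors of independent indeterminates. We define $X[j]$ to be the $2j\times2j$ skew-symmetric matrix with entry $X^{ab}(\xi_\mu,\xi_\nu)$ in row $(\mu,a)$ and column $(\nu,b)$, in lexicographic order. With $\xi=\xi_1$ and $\eta=\xi_2$,
$$
\begin{aligned}
\operatorname{Pf}X[1]&=X^{12}(\xi,\xi),\\
\operatorname{Pf}X[2]&=X^{12}(\xi,\xi)X^{12}(\eta,\eta)-X^{11}X^{22}+X^{12}X^{21}.
\end{aligned}\tag{1}
$$
Here and in the next proof, a product of blocks without arguments means the product of their bilinear forms at $(\xi,\eta)$.

If $K$ and $L$ are two such matrices and $\operatorname{rank}L\le2$, then
$$
\operatorname{Pf}(K+\sigma L)[j]=P_j+\sigma Q_j \tag{2}
$$
is affine in $\sigma$. We set $P_0=1$ and $Q_0=0$. The next lemma shows that the cases $j\le2$ control all the others. It is the origin of the factor 2 in our bound.

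**Lemma 3.** *Let $\theta$ be an integer. If $\operatorname{ord}P_j\ge0$ and $\operatorname{ord}Q_j\ge\theta$ for $j=1,2$, then the same inequalities hold for every $j$.*

*Proof.* Replacing $L$ by $\tau^{-\theta}L$, we may take $\theta=0$. We will change basis until neither $K$ nor $L$ contains a negative power of $\tau$. The descent is in the spirit of Murota's combinatorial relaxation [16].

For $U\in GL_2(\mathbb K)$, the transformation
$$
X\longmapsto(\det U)^{-1}(U\otimes I)X(U\otimes I)^{\mathsf T}
$$
preserves the rank of $X$ and every $\operatorname{Pf}X[j]$. We always apply it to $K$ and $L$ together, so all $P_j$ and $Q_j$ are unchanged. A *constant* transformation, with $U\in GL_2(\mathbb F)$, also preserves $\operatorname{ord}X$. The *shift*, with $U=\operatorname{diag}(\tau,1)$, multiplies $X^{11}$ by $\tau$, divides $X^{22}$ by $\tau$, and fixes the other blocks.

*Step 1: a normal form.* Suppose that $\operatorname{ord}X=-h<0$, while $\operatorname{Pf}X[1]$ and $\operatorname{Pf}X[2]$ have non-negative order. We show that a constant transformation achieves
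$$
\operatorname{ord}X^{11}=-h,\qquad \operatorname{ord}X^{12}=\operatorname{ord}X^{21}\ge1-h,\qquad \operatorname{ord}X^{22}\ge2-h. \tag{3}
$$

By Eq. (1), before and after any transformation,
$$
\operatorname{ord}(X^{11}X^{22}-X^{12}X^{21})\ge0. \tag{4}
$$
Let $\bar X\neq0$ be the coefficient of $\tau^{-h}$ in $X$. Since $\bar X^{12}(\xi,\xi)=0$, the block $\bar X^{12}$ is skew-symmetric, and hence $\bar X^{21}=\bar X^{12}$. Equation (4) now gives
$$
\bar X^{11}\bar X^{22}=(\bar X^{12})^2.
$$

If $\bar X^{12}=0$, exactly one diagonal block is nonzero. After exchanging the two coordinates if necessary, it is $\bar X^{11}$.

Otherwise the polynomial $\bar X^{12}(\xi,\eta)$ is irreducible. Indeed, a reducible bilinear form has rank one, whereas a skew-symmetric matrix has even rank. Unique factorization gives $\bar X^{12}=\rho\bar X^{11}$ and $\bar X^{22}=\rho^2\bar X^{11}$ for some $\rho\in\mathbb F$. The transformation with $U=\left(\begin{smallmatrix}1&0\\-\rho&1\end{smallmatrix}\right)$ then leaves $\bar X^{11}$ as the only nonzero block of $\bar X$.

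This proves the first two assertions of (3). Equation (4) implies $\operatorname{ord}(X^{11}X^{22})\ge2-2h$, which proves the third.

*Step 2: removing the negative powers from $K$.* If $\operatorname{ord}K<0$, apply Step 1 to $K$ and then shift. By (3), the order of $K$ increases. After finitely many repetitions, $\operatorname{ord}K\ge0$.

*Step 3: removing the negative powers from $L$.* Suppose that $\operatorname{ord}L=-h<0$. We have $\operatorname{Pf}L[1]=Q_1$, and $\operatorname{Pf}L[2]=0$ because $L$ has rank at most two. Step 1 therefore brings $L$ into the form (3), while keeping $\operatorname{ord}K\ge0$.

Expand $Q_2$ using Eq. (1). Its only term involving $L^{11}$ is $-L^{11}K^{22}$. Every other term has order at least $1-h$, and so does $Q_2$ itself. It follows that $\operatorname{ord}K^{22}\ge1$. The shift therefore keeps $\operatorname{ord}K\ge0$ and increases $\operatorname{ord}L$.

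After finitely many repetitions, both matrices have non-negative order. By Eq. (2), so do all $P_j$ and $Q_j$. ∎

### B. Networks with extra lanes

Let the capacity vectors $n,n'$ differ by one on a link $e$ and agree elsewhere, and let all costs be even integers. Fix another link $f$, an integer $m\ge0$ and an even integer $\lambda\ge0$.

Replace the capacity of $f$ by $m+j$, and its cost by
$$
\tilde c(i)=\lambda\max(0,i-m).
$$
Thus $f$ has $m$ free lanes and $j$ *extra lanes* of weight $\lambda$. Let $\Phi_j$ and $\Phi'_j$ be the optimal costs when the other capacities are given by $n$ and $n'$, respectively.

**Lemma 4.** *If $\Phi_2=\Phi_0<\infty$, then $\Phi'_k=\Phi'_2$ for every $k\ge2$.*

In words, if two extra lanes bring no gain before the change on $e$, then two extra lanes give all the available gain after it.

*Proof.* Let $A_j$ and $A'_j$ be the corresponding matrices from Sec. III. By Lemmas 1 and 2, their Pfaffians have orders $\Phi_j$ and $\Phi'_j$. In particular, $A_0$ is invertible.

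All extra lanes have the same $2M$ neighbors. Let $\xi_\mu$ be the vector of indeterminates on the edges at the $\mu$th extra lane. Let $\mathbb F$ be generated over $\mathbb Q$ by all the other $\zeta$. Within the rows of $A_0$, the two columns of this lane are $C^1\xi_\mu$ and $C^2\xi_\mu$, where the matrices $C^1,C^2$ do not depend on $\mu$. Put
$$
C=(C^1\ \ C^2),\qquad K=C^{\mathsf T}A_0^{-1}C.
$$
No two lanes are adjacent. The extra lanes therefore form a block-diagonal submatrix $J_j$, with $j$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The Schur complement formula gives
$$
\operatorname{Pf}A_j=\operatorname{Pf}A_0\cdot\operatorname{Pf}(J_j+K[j]). \tag{5}
$$

Up to sign, $\operatorname{Pf}A'_j$ is the Pfaffian of $A_j$ bordered by two new indices. Their columns $u_1,u_2$ are supported on the rows of $A_0$, and their mutual entry is $\epsilon$. These data are independent of $j$ and are chosen as follows.

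- If $n'_e=n_e+1$, the new indices are those of the added lane of $e$, and $\epsilon=1$.
- If $n'_e=n_e-1$, take for $u_1,u_2$ the unit vectors at the indices of the last lane of $e$, and set $\epsilon=0$. Expansion along the border deletes that lane.

Define
$$
\beta=\epsilon+u_1^{\mathsf T}A_0^{-1}u_2,\qquad \phi^{\mathsf T}=u_1^{\mathsf T}A_0^{-1}C,\qquad \psi^{\mathsf T}=u_2^{\mathsf T}A_0^{-1}C,
$$
and let $L=\psi\phi^{\mathsf T}-\phi\psi^{\mathsf T}$, which has rank at most two. Eliminating first $A_0$ and then the two new indices gives
$$
\operatorname{Pf}A'_j=\pm\operatorname{Pf}A_0\cdot\beta\operatorname{Pf}\bigl(J_j+(K+\beta^{-1}L)[j]\bigr). \tag{6}
$$
The right side is an affine polynomial in $\beta$, and in that form the identity also holds for $\beta=0$.

For any $X$, the Pfaffian of $J_j+X[j]$ is a sum over the subsets $S\subseteq\{1,\dots,j\}$. The term for $S$ is $\operatorname{Pf}X[\,|S|\,]$ evaluated at $(\xi_\mu)_{\mu\in S}$. It is homogeneous of degree two in each of these vectors and does not involve the others. Terms for different subsets therefore cannot cancel. Equations (2), (5) and (6) yield
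$$
\Phi_j-\Phi_0=\min_{0\le i\le j}\operatorname{ord}P_i,\qquad \Phi'_j-\Phi_0=\min_{0\le i\le j}\operatorname{ord}(\beta P_i+Q_i). \tag{7}
$$

The hypothesis shows that $P_1$ and $P_2$ have non-negative order. Let $\theta\le\Phi'_2-\Phi_0$ be any integer. The term $i=0$ in (7) gives $\operatorname{ord}\beta\ge\theta$. The terms $i=1,2$ then give $\operatorname{ord}Q_1,\operatorname{ord}Q_2\ge\theta$.

By Lemma 3 and Eq. (7), $\Phi'_k-\Phi_0\ge\theta$. Hence $\Phi'_k\ge\Phi'_2$, even if $\Phi'_2$ is infinite. The reverse inequality holds because extra lanes may be left unused. ∎

### C. Opening or closing a single lane

**Lemma 5.** *Let all costs be multiples of 4, and let $n,n'$ differ by one on a single link $e$. Suppose that $x$ is an optimal load vector obeying $n$, and that $y$ is the unique optimal load vector obeying $n'$. Then $y_f\le x_f+2$ for every $f\ne e$.*

*Proof.* Suppose that $x_f=m$ and $y_f=m+k$ with $k\ge3$. Then $m+k\le n'_f=n_f$. Take
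$$
\lambda=\tfrac12\bigl(c_f(m+2)-c_f(m)\bigr),
$$
and let $\tilde{\mathcal H}$ be the cost with $c_f$ replaced by $\tilde c$. For every load vector $z$,
$$
\mathcal H(z)=\tilde{\mathcal H}(z)+c_f(m)+\delta(z_f),\qquad \delta(i)=c_f(i)-c_f(m)-\tilde c(i).
$$
We have $\delta(m)=\delta(m+2)=0$. Monotonicity and convexity give $\delta(i)\le0$ for $i\le m+2$, and $\delta(i)\ge0$ for $i\ge m+2$.

If $z$ obeys $n$ and $z_f\le m+2$, then
$$
\tilde{\mathcal H}(z)\ge\mathcal H(z)-c_f(m)\ge\mathcal H(x)-c_f(m)=\tilde{\mathcal H}(x)\ge\Phi_0.
$$
Thus $\Phi_2=\Phi_0<\infty$. By Lemma 4, some $z$ obeying $n'$ has $z_f\le m+2$ and $\tilde{\mathcal H}(z)\le\tilde{\mathcal H}(y)$. Since $\delta(z_f)\le0\le\delta(y_f)$, we obtain $\mathcal H(z)\le\mathcal H(y)$. This contradicts the uniqueness of $y$. ∎

## V. Results

### A. The dependence on the trip graph

**Theorem 1 (fixed trips).** *In the model of Sec. II, the following hold.*

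*(a) If $T$ is a star, then $W\le\Omega$.*

*(b) If $T$ is a triangle, then $W\le2\Omega$. For every $\gamma>1$ and every integer $\Omega\ge1$, equality holds for some demand on $T$ in a planar power-law network with one broken link.*

*(c) For any other $T$, every $\gamma>1$ and every $M\ge2$, there are a demand of $M$ vehicles on $T$ and a planar power-law network in which one broken link gives $\Omega=1$ and $W=M$. For fixed $T$ and $\gamma$, the network has $O(M^{\gamma+1})$ nodes.*

**Theorem 2 (flexible trips).** *With flexible trips, conclusion (a) holds if $T$ is complete bipartite. Conclusion (b) holds if $T$ is complete multipartite with at least three parts. Conclusion (c) holds for every other $T$.*

Complete multipartite graphs also mark the boundary in Karzanov's results on the fractionality of minimum-cost multiflows [7], which concern denominators rather than sensitivity.

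For the upper bounds, it suffices to treat flexible trips. Part (a) is classical [2], and we include its short proof.

*Proof of $W\le\Omega$.* Direct all trips from one part of $T$ to the other. By flow decomposition and strict monotonicity, the optimal loads are the vectors $|I|$, where $I$ minimizes $\mathcal H(|I|)$ among signed integer flows with the prescribed supplies.

Let $I$ be the old optimum, and let $I'$ be a new optimum nearest to $I$ in $\ell_1$ distance. Decompose $I'-I$ into unit cycles that agree with it in sign on every link. For each such cycle $\Delta$, convexity gives
$$
\mathcal H(|I+\Delta|)+\mathcal H(|I'-\Delta|)\le\mathcal H(|I|)+\mathcal H(|I'|).
$$
If $\Delta$ avoided $\mathcal B$, then $I'-\Delta$ would be a nearer new optimum. Every cycle therefore meets $\mathcal B$, so there are at most $\Omega$ cycles. ∎

*Proof of $W\le2\Omega$.* Let $x$ be the old optimum. Set $n^0_g=x_g$ on $\mathcal B$ and $n^0_g=M$ elsewhere. Lower the capacities on $\mathcal B$ to zero one unit at a time, obtaining $n^0,\dots,n^\Omega$. The demand can be served under each of these, because it can under the last.

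We first remove ties. Add $\varepsilon\max(0,i-x_g)$ to each $c_g(i)$. Since the original costs are strictly increasing, $x$ becomes the unique optimum obeying $n^0$. Next add much smaller generic positive linear costs, so that each $n^j$ has a unique optimum $x^j$. There are finitely many load vectors. For small enough perturbations, therefore, $x^0=x$ and each $x^j$ is also optimal under $n^j$ for the original costs.

Now round all cost increments up to multiples of $1/N$, and multiply by $4N$. This preserves convexity and strict monotonicity. For large $N$, it also preserves the unique optima $x^j$.

Applying Lemma 5 in both directions gives $|x_f^{j+1}-x_f^j|\le2$ for $f\notin\mathcal B$. Summing over $j$ gives $|x_f^\Omega-x_f|\le2\Omega$. On a broken link $f$, the change is $x_f\le\Omega$. ∎

### B. Certifying optimal loads by prices

A *road* of length $\ell$ is a path of $\ell$ links whose interior nodes have degree two and are not cities. In a power-law network, it costs $\ell i^\gamma$ at load $i$. Our examples are built from roads, and we verify them by the usual duality argument.

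**Lemma 6.** *Consider a configuration with fixed trips and loads $x$. Suppose that each road $R$ has a price $p_R\ge0$ such that*

*(i) every vehicle uses a cheapest path between its cities, and*

*(ii) $x_R$ is the unique non-negative integer minimizing $\ell_Ri^\gamma-p_Ri$.*

*Then $x$ is the unique optimal load vector.*

*Proof.* Write $\mathcal H(z)=\sum_R(\ell_Rz_R^\gamma-p_Rz_R)+\sum_Rp_Rz_R$. The vector $x$ uniquely minimizes the first sum, and it minimizes the second among all configurations. ∎

Put $\kappa=2^\gamma-1>1$. By convexity, condition (ii) holds in each of the following cases:

- $x_R=0$ and $p_R<\ell_R$;
- $x_R=1$ and $\ell_R<p_R<\kappa\ell_R$;
- $\ell_R=1$ and $p_R=\gamma x_R^{\gamma-1}$.

In the next two examples, cities of $T$ that are not mentioned have zero demand and are attached as leaves to the node $o$.

### C. Three cities that attain the range $2\Omega$

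Choose pairwise adjacent cities $t_1,t_2,t_3$, with $\Omega$ vehicles between each pair. With flexible trips, this demand is forced by prescribing $2\Omega$ trip ends at each of them.

Let $q=\lceil\gamma(2\Omega)^{\gamma-1}\rceil$, and choose an integer $a\ge q$ with $\kappa a>a+q+3$. Add a junction $o$ and the following roads:

- single links $f=t_1o$ and $e=t_2t_3$;
- for $i=2,3$, a bundle of $\Omega$ *inner roads* $ot_i$ of length $a$;
- for $i=2,3$, a bundle of $\Omega$ *outer roads* $t_1t_i$ of length $a+q+2$.

This network is planar, since it arises from $K_4$ by duplicating and subdividing edges.

*Before the blockage.* The vehicles between $t_2$ and $t_3$ use $e$. Every other vehicle uses $f$ and its own inner road.

Set $p_f=\gamma(2\Omega)^{\gamma-1}$ and $p_e=\gamma\Omega^{\gamma-1}$, both at most $q$. Price inner roads at $a+1$ and outer roads at $a+q+1$. Condition (ii) holds. A path from $t_1$ to $t_2$ or $t_3$ starts either with an outer road, or with $f$ and an inner road. Its price is thus at least $p_f+a+1$. The link $e$ is cheaper than any inner or outer road. Hence (i) holds as well.

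*After $e$ is broken.* Each vehicle from $t_1$ uses its own outer road. The vehicles between $t_2$ and $t_3$ pass through $o$ on separate inner roads.

Set $p_f=0$, and price all inner and outer roads at $a+q+3$. These roads have load 1, so (ii) holds by the choice of $a$. A trip from $t_1$ needs at least one of them, and a trip between $t_2$ and $t_3$ needs at least two. This gives (i).

By Lemma 6, both load vectors are uniquely optimal. The broken link carried $\Omega$ vehicles, and the load of $f$ falls from $2\Omega$ to 0. This completes part (b) of both theorems. ∎

### D. Two disjoint pairs that require the full range $M$

A trip graph that is neither a star nor a triangle has two disjoint edges $st$ and $s't'$. We place $k=M-1$ vehicles on $st$ and one vehicle on $s't'$.

For flexible trips, suppose that $T$ is not complete multipartite. Then it has an edge $st$ and a third vertex $s'$ adjacent to neither end. Let $t'$ be a neighbor of $s'$, and prescribe $r_s=r_t=k$ and $r_{s'}=r_{t'}=1$. The trip from $s'$ must end at $t'$, so the same demand is forced.

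In the network below, the displaced vehicle drives along a corridor and pushes a different vehicle off each of its segments.

Let $q=\lceil\gamma M^{\gamma-1}\rceil$, and let $b$ be the least integer with $\kappa b>b+q+7$. Put
$$
a=k(b+q+7),\qquad \ell=2a+b+q+4.
$$
Besides the cities, take junctions $o,v_1,\dots,v_k$, and write $v_0=t'$. The roads are:

- single links $e=s's$ and $f=so$;
- *segments* $v_{i-1}v_i$ of length $b$, for $1\le i\le k$, which form the corridor;
- for each segment, an *entry road* from $o$ to its even-numbered end and an *exit road* from its odd-numbered end to $t$, both of length $a$;
- one additional entry road $ov_0$ of length $a$;
- $k$ *bypasses* $st$ and one bypass $s'v_k$, all of length $\ell$.

For a planar drawing, place $v_0,\dots,v_k,s',s$ on a line in this order, with $o$ above it and $t$ below it. There are $O(M)$ roads of length $O(M^\gamma)$, which gives the stated size.

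*Before the blockage.* The vehicle from $s'$ uses $e$, $f$ and the additional entry road. The $i$th vehicle from $s$ uses $f$ and then the $i$th segment with its entry and exit roads.

Set $p_e=\gamma$ and $p_f=\gamma M^{\gamma-1}$. Price every other used road at its length plus one, and every bypass at $\ell-1$. Condition (ii) holds because $a\ge b$ and $(\kappa-1)b>1$.

An $s$–$t$ path avoiding the bypasses needs $f$, an entry road, a segment and an exit road. Its price is at least $p_f+2a+b+3$, the price of the chosen paths. An $s'$–$t'$ path avoiding the bypasses needs $e$, $f$ and an entry road. Its price is at least $\gamma+p_f+a+1$, again the price of the chosen path. Both values are at most $\ell-1$, so (i) holds.

*After $e$ is broken.* The vehicles from $s$ use separate bypasses. The vehicle from $s'$ takes its bypass to $v_k$ and follows the whole corridor to $v_0$.

Set $p_f=0$. Price entry and exit roads at $a-1$, segments at $b+q+7$, and bypasses at $\ell+1$. Condition (ii) holds by the choice of $b$.

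An $s$–$t$ path other than a bypass has price at least
$$
2(a-1)+(b+q+7)=\ell+1.
$$
The vehicle from $s'$ must begin with its bypass, after which the corridor has price $k(b+q+7)=a$. Any other path from $v_k$ to $v_0$ leaves and re-enters the corridor, at a price of at least $2(a-1)\ge a$. Thus (i) holds.

Both load vectors are uniquely optimal. The broken link carried one vehicle, and the load of $f$ falls from $M$ to 0. This proves part (c) of both theorems. ∎

### E. The effect of additional trips

The last example does not rely on the other pairs having zero demand.

**Proposition 3.** *Fix $\gamma>1$ and any table of fixed trips with $d_{st},d_{s't'}\ge1$ for four distinct cities. There is a power-law network, not necessarily planar, in which one broken link gives $\Omega=1$ and $W\ge d_{st}+1$.*

*Proof.* Use the network of Sec. V D with $k=d_{st}$ as a core, and regard its cities as ordinary nodes. Attach new cities $s,t$ to their former positions by $k$ roads each, and $s',t'$ by one road each. These roads have a large length $Z$ and carry one vehicle each. Give every remaining vehicle a private road of length $2Z$ between its cities. Join any separate components by bridges between cities, which no trip can use.

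Before or after the blockage, keep the core prices, and let $\pi$ be the price of the core part of the $s'$–$t'$ path. Price attaching roads at $Z+1$. Price private $s't'$ roads at $2Z+2+\pi$, and other private roads at $2Z+1$.

For large $Z$, condition (ii) holds and every chosen path has price below $4Z$. A path through an intermediate city has price above $4Z$. Every other path is a private road or a passage through the core, and none of these is cheaper than the chosen path with the same ends. Lemma 6 applies, and the core loads are those of Sec. V D. ∎

### F. Divisible traffic and user equilibria

**Corollary 4.** *Consider divisible traffic with fixed trips on an undirected network. Let each travel time be a continuous, non-negative, strictly increasing function of the total link load. Let $x,y$ be the Wardrop equilibrium loads before and after a blockage of total load $\Omega$.*

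*Then $\max_g|y_g-x_g|$ is at most $\Omega$ if $T$ is a star, and at most $2\Omega$ if $T$ is a triangle. The factor 2 cannot be lowered. For every other $T$, no constant factor suffices.*

*Proof.* The equilibrium loads uniquely minimize $\sum_gc_g(x_g)$, where $c_g$ is the integral of the travel time [17]. Consider the integer problem with $\lfloor Nd_{uv}\rfloor$ vehicles on each pair and costs $i\mapsto c_g(i/N)$. Every divisible configuration is a limit of such integer configurations divided by $N$. By compactness and uniqueness, the optimal integer loads divided by $N$ converge to $x$ before the blockage and to $y$ after it. The upper bounds follow from Theorem 1.

For the lower bounds, interpolate $i^\gamma$ linearly between integers. Condition (ii) then holds over the non-negative reals, so the loads of Secs. V C and V D remain uniquely optimal for divisible traffic. Approximate the interpolated cost uniformly on $[0,M]$ by integrals of admissible travel times. The equilibrium loads converge to those of the examples, and the ratios converge to 2 and $M$, respectively. ∎

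## VI. Conclusion

We have determined how far the reduced diversion range of Ref. [1] extends on two-way networks with strictly increasing convex costs. With fixed trips, there is exactly one further trip graph for which it can be retained, the triangle, and there it must be doubled. At most $4\Omega+1$ loads per link then need to be considered. With flexible trips, the same bound covers every complete multipartite trip graph. For all remaining trip graphs, one displaced vehicle can force the full range $M$, even in a planar network of identical links.

These statements concern exact optima and total link loads, starting from an optimal configuration. They do not establish convergence of message passing, nor do they bound the cost lost by using too narrow a range. The range needed on typical random networks with several destinations remains to be determined.
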